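# Distribution-Free Subspace Learning with Nearly Quadratically Many Outliers, Given a Background Sample or Weak Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) learns a subspace of high relative dimension from $N$ noisy inliers and $M=O(N^2)$ outliers in $\mathbb R^D$, provided both are uniformly distributed. We show that quadratic tolerance does not depend on this geometry.

Let the inliers and their noise be arbitrary. Let the outliers be drawn independently from any distribution, and suppose a second sample of nearly the same size from that distribution is available. If $N+M\lesssim N^2/(D\log^8(N+M))$, an efficient algorithm returns a subspace that fits most of the inliers almost as well as PCA on the true inliers fits all of them. Without noise, recovery is exact if every half of the inliers spans the subspace. The condition on $N$ and $M$ involves no condition number, noise level or codimension. It is optimal up to logarithmic factors, already for uniform data with small constant noise.

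This follows from a theorem on $n$ fully adversarial points, each carrying an independent bounded hint whose mean is its inlier weight. After discarding inlier weight $\tilde O(\sqrt{nD}/\varepsilon)$, the algorithm estimates the remaining inlier scatter matrix. In every direction, the error is at most $\varepsilon$ times the full inlier scatter, plus an arbitrarily small additive term.

## 1. Motivation

**The problem.** Among $N+M$ points in $\mathbb R^D$, some $N$ lie near an unknown subspace $\mathcal S$ of dimension $d$. How large can $M$ be if $\mathcal S$ is to be found efficiently?

**Low relative dimension.** Outlier Pursuit [1] tolerates $M=O(N)$ outliers when $d/D$ is small.

**High relative dimension.** Most of the guarantees surveyed in [2], including that for REAPER [3], are also linear in $N$. DPCP [4] minimizes $\sum_j|\langle x_j,b\rangle|$ over unit vectors $b$. For uniform inliers and outliers it tolerates $M=O(N^2/(dD\log^2D))$ [5]. Ding et al. [6] proved that quadratic tolerance persists under small Gaussian noise of level $\sigma$, with angular error $O(\sqrt\sigma)$.

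**Arbitrary outliers.** For noiseless points in general position, efficient recovery is possible above inlier fraction $d/D$. Below it, the worst-case problem is hard under the Small Set Expansion hypothesis [7]. The boundary case is treated in [8]. The worst-case approximation algorithm of [9] needs an outlier fraction that is small compared with the relative codimension. List-decoding algorithms [10, 11] allow a majority of outliers, but need Gaussian-like inliers.

**Focus of this paper.** In the vision problems for which DPCP was designed, neither population is uniform. The question is whether quadratic tolerance survives without that assumption. Some information about the outliers is needed, since they could otherwise form a second subspace. We prove that each of the following suffices, with $n$ the total number of points and $\gtrsim$ hiding logarithmic factors.

| Inliers | Outliers | Information used | Condition |
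|---|---|---|---|
| arbitrary | arbitrary | independent hints with mean $\gamma$ on inliers and $0$ on outliers | $\gamma N\gtrsim\sqrt{nD}$ |
| arbitrary | i.i.d. from any law | a second sample from that law, of size close to $M$ | $N\gtrsim\sqrt{nD}$ |
| i.i.d. correct matches from any law | independent mismatches with the same marginals | the inlier probability | $N\gtrsim\sqrt{nD}$ |

**Approach and credit.** Subtracting a background scatter matrix is the idea behind contrastive PCA [12]. Its error scales with the spread of the outliers, and so swamps the directions in which the inliers are thin. One can repeatedly remove points and rescale, as in outlier removal and Forster transforms [13, 14] or recursive preconditioning [15]. But each round then depends on the sampling noise of the earlier ones. Fresh data for every round brings in the number of scales in the data. Uniform convergence over ellipsoids gives $D\sqrt n$ in place of $\sqrt{nD}$.

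We reuse the same hints in all rounds. We search for normal directions, as DPCP does, but blur them by a random amount tied to the deletion threshold. A round then reveals information about a point's hint only in proportion to the chance that it deletes that point. The hints of the surviving points therefore stay almost fresh.

Several ingredients come from earlier work:

- The reweighting adapts a lemma of Cohen et al. [16].
- Matrix-exponential scores [17] and filters with random thresholds [18] come from robust statistics.
- The privacy of Gaussian sampling is used in [19].
- That privacy limits overfitting is due to [20, 21], and our proof takes the posterior viewpoint of [22].
- Charging a point only until it is removed goes back to [23]. See [24] for individual Rényi accounting.

The new part is the coupling of blur and threshold, analyzed in Lemmas 5 and 6.

## 2. Subspace Learning with Hints

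**The model.**

- The points $x_1,\dots,x_n\in\mathbb R^D$ are arbitrary and observed.
- Their inlier weights $\mu_1,\dots,\mu_n\in[0,1]$ are arbitrary and hidden.
- Given the points and weights, the observed hints $s_1,\dots,s_n\in[-1,1]$ are independent, with
$$|\mathbb E s_j-\mu_j|\le\sqrt{D/n}.\tag{1}$$

For $J\subseteq[n]$ put $\mu(J)=\sum_{j\in J}\mu_j$ and $\Sigma_J=\sum_{j\in J}\mu_jx_jx_j^\top$, and let $\Sigma=\Sigma_{[n]}$. The norm $\|\cdot\|$ is Euclidean or spectral. Running times count real arithmetic operations, with unit cost for a Gaussian sample and cost $O(D^3)$ for an eigendecomposition.

Fix an accuracy $\varepsilon\in(0,1]$, a failure probability $\xi\in(0,1/2)$ and a regularizer $\lambda>0$. Set
$$\ell=\lceil\ln(n/\xi)\rceil+10,\qquad \Delta=10^6\,\varepsilon^{-1}\ell^4\sqrt{nD},\qquad \chi=\max_j\|x_j\|^2 .$$

**Theorem 1.** *In the model above, the algorithm of Section 5 returns $J\subseteq[n]$ and a matrix $\hat\Sigma$ such that, with probability at least $1-\xi$:*

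*(a)* $\mu([n]\setminus J)\le\Delta$;

*(b)* $\Sigma_J\preceq\hat\Sigma\preceq\Sigma_J+\varepsilon(\Sigma+\lambda I)$;

*(c)* $\sum_{j\in J}x_jx_j^\top\preceq\sqrt n\,(\Sigma+\lambda I)$.

*It uses $O\big(nD^4\ell\log(2+n\chi/\lambda)+nD^2\ell^3\big)$ operations.*

The loss $\Delta$ does not depend on $\lambda$, which may be exponentially small. The matrix $\Sigma$ may be singular. The theorem is proved in Sections 3–5.

To apply it to subspaces, suppose $\mu_j=\gamma>0$ on a set $\mathcal I$ of $N$ inliers and $\mu_j=0$ elsewhere. For $1\le d<D$, let $\hat{\mathcal S}$ be spanned by $d$ leading eigenvectors of $\hat\Sigma$. For a $d$-dimensional subspace $\mathcal S$, let $\theta$ be its largest principal angle from $\hat{\mathcal S}$. Define the noise and the spread of the inliers by
$$\omega^2=\max_{b\perp\mathcal S,\ \|b\|=1}\sum_{j\in\mathcal I}\langle b,x_j\rangle^2,\qquad
\zeta^2=\min_{\substack{\mathcal I'\subseteq\mathcal I\\|\mathcal I'|\ge N/2}}\ \min_{v\in\mathcal S,\ \|v\|=1}\sum_{j\in\mathcal I'}\langle v,x_j\rangle^2 .$$
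Thus $\zeta>0$ means that every half of the inliers spans $\mathcal S$ after projection onto it.

**Corollary 2.** *On the event of Theorem 1, the following hold for every $d$ and every $d$-dimensional $\mathcal S$.*

*(i) $|\mathcal I\cap J|\ge N-\Delta/\gamma$, and*
$$\sum_{j\in\mathcal I\cap J}\operatorname{dist}^2(x_j,\hat{\mathcal S})\le(1+\varepsilon)\sum_{j\in\mathcal I}\operatorname{dist}^2(x_j,\mathcal S)+\frac{\lambda D}{\gamma}.$$

*(ii) If $\gamma N\ge2\Delta$ and $\zeta>0$, then $\sin\theta\le(3\omega+\sqrt{\lambda/\gamma})/\zeta$.*

*(iii) If moreover $\omega=0$, and $\lambda\sqrt n<\operatorname{dist}^2(x_j,\mathcal S)$ for every $x_j\notin\mathcal S$, then $\operatorname{span}\{x_j:j\in J\}=\mathcal S$.*

*Proof.* The count in (i) is part (a). Let $P$ and $\hat P$ project onto $\mathcal S^\perp$ and $\hat{\mathcal S}^\perp$. By (b) and the choice of $\hat{\mathcal S}$,
$$\operatorname{tr}(\hat P\Sigma_J)\le\operatorname{tr}(\hat P\hat\Sigma)\le\operatorname{tr}(P\hat\Sigma)\le(1+\varepsilon)\operatorname{tr}(P\Sigma)+\lambda D.$$
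Dividing by $\gamma$ gives (i).

For (ii), let $X$ have the points of $\mathcal I\cap J$ as columns, and let $b\perp\hat{\mathcal S}$ be a unit vector. By (b) and the Courant–Fischer theorem,
$$\gamma\|X^\top b\|^2\le b^\top\hat\Sigma b\le\|P\hat\Sigma P\|\le2\gamma\omega^2+\lambda.$$
Since $X$ has at least $N/2$ columns,
$$\zeta\|b-Pb\|\le\|X^\top b\|+\|X^\top Pb\|\le3\omega+\sqrt{\lambda/\gamma}.$$
The maximum of $\|b-Pb\|$ over such $b$ is $\sin\theta$.

For (iii), part (c) gives $\operatorname{dist}^2(x_j,\mathcal S)\le\lambda\sqrt n$ for $j\in J$. So these points lie in $\mathcal S$. They include half of the inliers, so they span it. ∎

For rational data, the squared distances in (iii) are ratios of Gram determinants. A suitable $\lambda$ can therefore be fixed in advance, with $\log(1/\lambda)$ polynomial in the input length.

## 3. Deterministic Analysis

Throughout this section, $A\subseteq[n]$ is a set of $m\ge1$ *active* indices and $r=8D/m$. The first step uses no hints.

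**Lemma 3 (reweighting).** *In $O(D\log(2+n\chi/\lambda))$ passes over $A$, one can deterministically compute $u\in[0,1]^A$ with the following properties. Put*
$$C=\lambda I+\sum_{j\in A}u_jx_jx_j^\top,\qquad y_j=\sqrt{u_j}\,C^{-1/2}x_j,\qquad B=\{j\in A:u_j=1\}.$$
*Then $\|y_j\|^2\le r$ for all $j\in A$, and $|B|\ge m/2$.*

*Proof.* For any weights,
$$\lambda C^{-1}+\sum_{j\in A}y_jy_j^\top=I,\tag{2}$$
so $\sum_j\|y_j\|^2\le D$.

Start from $u\equiv1$. In each pass let $V=\{j:\|y_j\|^2>4D/m\}$. If $\sum_{j\in V}\|y_j\|^2>1/2$, halve the weights on $V$ and repeat. Otherwise set them to zero and stop.

A halving multiplies $\det C$ by $\det(I-\frac12\sum_Vy_jy_j^\top)\le e^{-1/4}$. Since $\lambda^D\le\det C\le(\lambda+n\chi)^D$, the number of passes is as claimed.

The matrix $C$ only decreases. Hence an index that has been halved satisfies $\|y_j\|^2>2D/m$ from then until the last step. Just before that step, so does every index in $V$. There are fewer than $m/2$ such indices, which gives $|B|\ge m/2$.

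In the last step $\|\sum_Vy_jy_j^\top\|\le1/2$, so the new $C$ is at least half the old one. Thus $\|y_j\|^2\le8D/m$ for all $j$. ∎

Fix $\rho\in(0,1]$ and a positive $\beta\ge8\ln D$. For $s\in[-1,1]^n$ define
$$H(s)=\lambda C^{-1}+\frac1\rho\sum_{j\in A}s_jy_jy_j^\top,\qquad
W(s)=\frac{e^{-\beta H(s)/2}}{\|e^{-\beta H(s)/2}\|_F},\qquad
p_j(s)=\frac{\|W(s)y_j\|^2}{r}\in[0,1].$$
The matrix $W$ concentrates on directions in which the inliers appear thin relative to the active set. The score $p_j$ measures how far point $j$ extends in those directions.

Call $A$ *$\nu$-accurate* if
$$\Big\|\sum_{j\in A'}(s_j-\mu_j)y_jy_j^\top\Big\|\le\nu\quad\text{for both }A'=A\text{ and }A'=B.\tag{3}$$

For an accurate set, either $B$ can be kept or the scores single out outliers.

**Lemma 4 (dichotomy).** *Let $A$ be $\nu$-accurate with $\nu\le\rho/8$.*

*(i) If $H(s)\succeq I/4$, then $\rho C\preceq8(\Sigma+\lambda I)$ and*
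$$\Sigma_B\preceq\sum_{j\in B}s_jx_jx_j^\top+\nu C\preceq\Sigma_B+2\nu C.$$

*(ii) Otherwise, $\sum_{j\in A}p_j(s)\ge\frac1{2r}$ and $\sum_{j\in A}\mu_jp_j(s)\le\frac\rho{2r}$.*

*Proof.* By (3), $\|H(s)-H(\mu)\|\le1/8$.

In case (i), $H(\mu)\succeq I/8$. Conjugating by $C^{1/2}$ and multiplying by $\rho$ gives
$$\rho C/8\preceq\rho\lambda I+\sum_{j\in A}\mu_ju_jx_jx_j^\top\preceq\lambda I+\Sigma.$$
The second claim is (3) for $B$, conjugated by $C^{1/2}$.

In case (ii), write $H=H(s)$ and $W=W(s)$. The eigenvalues of $W^2=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$ form a probability vector, whose entropy is at most $\ln D$. Hence
$$\operatorname{tr}(W^2H)\le\frac{\ln D-\ln\operatorname{tr}e^{-\beta H}}{\beta}\le\frac18+\lambda_{\min}(H)\le\frac38 .$$
It follows that
$$\operatorname{tr}(W^2\lambda C^{-1})+\frac r\rho\sum_{j\in A}\mu_jp_j=\operatorname{tr}(W^2H(\mu))\le\frac12 .$$
Both terms on the left are nonnegative, so each is at most $1/2$. This gives the second inequality. By (2), $r\sum_jp_j=1-\operatorname{tr}(W^2\lambda C^{-1})\ge1/2$, which gives the first. ∎

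Next we show that a hint can influence $W$ only if its own point has a large score.

**Lemma 5 (influence).** *Suppose $\kappa:=\beta r/\rho\le1/2$. If $s,s'\in[-1,1]^n$ differ only at $j\in A$, then*
$$\|W(s')-W(s)\|_F\le2\kappa\sqrt{p_j(s)}.$$

*Proof.* Write $y=y_j$, which we may assume is nonzero. Move linearly from $s$ to $s'$ in unit time, and let a dot denote the time derivative. For $F=e^{-\beta H/2}$, Duhamel's formula gives
$$\dot F=-\frac{\beta(s_j'-s_j)}{2\rho}\int_0^1F^{a}yy^\top F^{1-a}\,da .$$
Hölder's inequality in an eigenbasis of $F$ gives $\|F^ay\|\le\|y\|^{1-a}\|Fy\|^a$. Therefore $\|\dot F\|_F\le(\beta/\rho)\|y\|\|Fy\|$.

Since $W=F/\|F\|_F$,
$$\|\dot W\|_F\le\frac{\|\dot F\|_F}{\|F\|_F}\le\frac\beta\rho\sqrt r\,\|Wy\|=\kappa\sqrt{p_j}.$$
The derivative of $\sqrt{p_j}=\|Wy\|/\sqrt r$ is at most $\|\dot W\|_F\le\kappa\sqrt{p_j}$. So $\sqrt{p_j}\le e^\kappa\sqrt{p_j(s)}$ along the path. Integrate the bound on $\|\dot W\|_F$ and use $e^\kappa\le2$. ∎

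## 4. Probabilistic Analysis

### 4.1 One probe

Let $L$ be a positive integer, $k=16L$ and $K=64D$. A *probe* of $A$ has three steps.

1. Draw $\tau$ uniformly from $\{1/K,2/K,\dots,1\}$.
2. Draw $g_1,\dots,g_k$ independently from $\mathcal N\big(0,\ W(s)^2+\frac\tau4I\big)$.
3. Delete every $j\in A$ with $\hat p_j:=\frac1{kr}\sum_{i=1}^k\langle g_i,y_j\rangle^2\ge\tau$.

The deleted set depends on the hints only through $(\tau,g_1,\dots,g_k)$.

Say that the probe *errs on $j$* if it keeps $j$ although $p_j>2\tau$, or deletes $j$ although $p_j<\tau/4$. Given $\tau$, the variable $\hat p_j$ is a number in $[p_j,p_j+\tau/4]$ times the average of $k$ squared standard Gaussians. By Chernoff's bound, this average is at most $1/2$ with probability at most $e^{-k/16}$. The same bound holds for the event that it is at least $2$. Hence
$$\mathbb P(\text{the probe errs on }j)\le e^{-L}.\tag{4}$$
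We also use the following facts, valid for $p\in[0,1]$:
$$\mathbb P(p>2\tau)\ge\frac p2-\frac1K,\qquad\mathbb P(p\ge\tau/4)\le4p,\qquad\mathbb E\frac1\tau\le1+\ln K.\tag{5}$$

The next lemma says that the chance of deleting $j$ pays for the information revealed about $s_j$.

**Lemma 6.** *Let $s,s'$ differ only at $j\in A$. Let $\mathcal L$ be the density of the law of $(\tau,g_1,\dots,g_k)$ under $s$ with respect to its law under $s'$. If $q>1$ and*
$$288\,kq^2\kappa^2(1+\ln K)\le1,\tag{6}$$
*then*
$$\mathbb E_s\big[\mathcal L^{\,q-1}\,\mathbf 1\{p_j(s)\le2\tau\}\big]\le1+\frac1K .$$

*Proof.* Put $p=p_j(s)$, $W=W(s)$ and $R=W(s')-W$. Condition on a value of $\tau$ with $p\le2\tau$. The two covariance matrices are $\Gamma=W^2+\tau I/4$ and $\Gamma^{1/2}(I+\Xi)\Gamma^{1/2}$, where
$$\Xi=\Gamma^{-1/2}(WR+RW+R^2)\Gamma^{-1/2}.$$
We have $\|\Gamma^{-1/2}W\|\le1$ and $\|\Gamma^{-1/2}\|\le2/\sqrt\tau$. By Lemma 5 and (6),
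$$w:=2\|R\|_F/\sqrt\tau\le4\kappa\sqrt{p/\tau}\le1.$$
Thus
$$\|\Xi\|_F\le2w+w^2\le12\kappa\sqrt{p/\tau},$$
and (6) gives $q\|\Xi\|_F\le1/2$.

Let $\delta_1,\dots,\delta_D$ be the eigenvalues of $\Xi$. A Gaussian integral, followed by $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, gives
$$\mathbb E_s[\mathcal L^{\,q-1}\mid\tau]=\prod_{i=1}^D\left(\frac{(1+\delta_i)^q}{1+q\delta_i}\right)^{k/2}\le\exp\Big(\frac{kq^2\|\Xi\|_F^2}2\Big)\le\exp\Big(\frac{p}{4\tau(1+\ln K)}\Big).$$
The last exponent is at most $1/2$, so the bound is at most $1+p/(2\tau(1+\ln K))$.

Now average over $\tau$. By (5), the expectation in the lemma is at most
$$\mathbb P(p\le2\tau)+\frac p2\le1+\frac1K.\qquad∎$$

### 4.2 Accuracy on adaptively chosen points

The following lemma requires stability only for the hints of points that are still in use.

**Lemma 7.** *Let $s$ have independent coordinates in $[-1,1]$. Let $Z$ have conditional law $\mathbb P_s$ given $s$, defined for all $s\in[-1,1]^n$. Suppose $Z$ determines vectors $v_1,\dots,v_n\in\mathbb R^D$ with $\|v_j\|^2\le r$ and $\sum_jv_jv_j^\top\preceq I$. Let $\eta\in(0,1]$, and suppose*
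$$\mathbb P_s(Z\in\mathcal E)\le e^\eta\,\mathbb P_{s'}(Z\in\mathcal E)+\delta\tag{7}$$
*whenever $s,s'$ differ only at $j$ and $\mathcal E\subseteq\{v_j\ne0\}$. Then*
$$\mathbb P\Big(\Big\|\sum_j(s_j-\mathbb Es_j)v_jv_j^\top\Big\|>4\eta+\sqrt{32rL}\Big)\le\frac{n\delta}\eta+2De^{-L}.$$

*Proof.* Let $b_j=\mathbb E[s_j-\mathbb Es_j\mid Z,s_1,\dots,s_{j-1}]$. Consider the event $\mathcal B=\{b_j>4\eta,\ v_j\ne0\}$, which is determined by $Z,s_1,\dots,s_{j-1}$.

Fix all hints except $s_j$. Let $f(s_j)$ be the conditional probability of $\mathcal B$, and let $f_0=\inf f$. By (7), $0\le f-f_0\le2\eta f_0+\delta$. Also $\mathbb E|s_j-\mathbb Es_j|\le1$. Taking expectations over $s_j$ only,
$$\mathbb E[(s_j-\mathbb Es_j)f]=\mathbb E[(s_j-\mathbb Es_j)(f-f_0)]\le2\eta\,\mathbb Ef+\delta .$$
Averaging over the other hints gives
$$4\eta\,\mathbb P(\mathcal B)\le\mathbb E[(s_j-\mathbb Es_j)\mathbf 1_{\mathcal B}]\le2\eta\,\mathbb P(\mathcal B)+\delta.$$
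So $\mathbb P(\mathcal B)\le\delta/(2\eta)$. The same argument applies to $-b_j$. Outside an event of probability $n\delta/\eta$, we therefore have $\|\sum_jb_jv_jv_j^\top\|\le4\eta$.

Conditionally on $Z$, the matrices $X_j=(s_j-\mathbb Es_j-b_j)v_jv_j^\top$ are martingale differences. They satisfy $X_j^2\preceq U_j^2$ for the fixed matrices $U_j=2v_jv_j^\top$. For such a sequence, the matrix Azuma inequality [25, Theorem 7.1] states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge a\Big)\le D\exp\Big(-\frac{a^2}{8\|\sum_jU_j^2\|}\Big).$$
Here $\|\sum_jU_j^2\|\le4r$. Apply the inequality to $X_j$ and to $-X_j$ with $a=\sqrt{32rL}$. ∎

## 5. Randomized Filter Method

**Parameters.** Set
$$L=10\ell^2,\quad k=16L,\quad K=64D,\quad T=K\ell,\quad\beta=8\ell,\quad\Lambda=4000\,\ell^3/\varepsilon .$$
For an active set of size $m$, set
$$r=8D/m,\qquad\rho=\Lambda\sqrt r,\qquad\nu=\frac{\varepsilon\rho}{32\ell}=125\,\ell^2\sqrt r .$$

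**Initialization.** Let $A=[n]$, $J=\emptyset$ and $\hat\Sigma=0$.

**Rounds.** For $t=1,\dots,T$, stop if $|A|<8D\Lambda^2$. Otherwise execute the following round.

1. Compute $C$, $(y_j)$ and $B$ by Lemma 3.
2. If $H(s)\succeq I/4$, *accept*: move $B$ from $A$ to $J$, and add $\sum_{j\in B}s_jx_jx_j^\top+\nu C$ to $\hat\Sigma$.
3. Otherwise, *probe* $A$ as in Section 4.1.

**Output.** Return $J$ and $\hat\Sigma$.

If $D>n$, the algorithm stops at once and Theorem 1 is trivial. So assume $D\le n$. Then
$$n\le\xi e^{\ell-10},\qquad1+\ln K\le\ell,\qquad T+1\le e^{2\ell}.$$
Every executed round has $\rho\le1$ and $\nu\le\rho/8$. Every acceptance at least halves $A$, so there are at most $2\ell$ acceptances.

**Lemma 8.** *With probability at least $1-e^{-\ell}$, the active set is $\nu$-accurate at the start of every executed round.*

*Proof.* *Step 1: fixing the acceptance times.* A *schedule* is a subset of $[T]$ of size at most $2\ell$. The corresponding *scheduled run* accepts in those rounds and probes in the others, ignoring the test on $H(s)$. It uses the same stopping rule.

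Give all runs the same hints and the same random seeds in each round. The actual run then coincides with the scheduled run for its own acceptance times. It therefore suffices to take a union bound over scheduled runs.

Fix a schedule, a round $t$, a size $m\ge8D\Lambda^2$ and one of the two choices of $A'$ in (3). Let $r,\rho,\nu$ be the parameters for $m$. The number of such choices is at most
$$2nT(T+1)^{2\ell}\le e^{5\ell^2}.$$

Let $Z$ record the draws $(\tau,g_1,\dots,g_k)$ of all probes before round $t$. In a scheduled run, the active set and the vectors $y_j$ of each round are functions of the earlier draws alone. Put $v_j=y_j$ if round $t$ is executed with $|A|=m$ and $j\in A'$. Otherwise put $v_j=0$. By Lemma 3 and (2), these vectors satisfy the norm conditions of Lemma 7.

*Step 2: verifying (7).* Put $q=1+r^{-1/2}\le2r^{-1/2}$ and $\eta=2L\sqrt r$. Then $\eta\le\rho\le1$.

A round whose active set has size at least $m$ has $\kappa\le8\ell\sqrt r/\Lambda$. Hence $q\kappa\le1/(250\ell^2)$. The left side of (6) is at most $46080\,\ell^3/(62500\,\ell^4)\le1$, so Lemma 6 applies in such a round.

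Let $s,s'$ differ only at $j$. Let $\mathcal G$ be the event that, in every probe before round $t$, the index $j$ is active, $|A|\ge m$ and $p_j(s)\le2\tau$. The likelihood ratio $\mathcal L_Z$ of $Z$ under $s$ and $s'$ is the product of the conditional ratios of the probes. Applying Lemma 6 from the last probe to the first gives
$$\mathbb E_s[\mathcal L_Z^{\,q-1}\mathbf 1_{\mathcal G}]\le(1+1/K)^T\le e^\ell .$$
Since $(q-1)\eta=2L$, Markov's inequality gives
$$\mathbb P_s(\mathcal G,\ \mathcal L_Z>e^\eta)\le e^{\ell-2L}.$$

If $v_j\ne0$ and $\mathcal G$ fails, then some probe kept $j$ although $p_j(s)>2\tau$. By (4), this has probability at most $Te^{-L}$. So (7) holds with
$$\delta=e^{\ell-2L}+Te^{-L}\le e^{2\ell-L}.$$

*Step 3: concentration.* By (1),
$$\Big\|\sum_j(\mathbb Es_j-\mu_j)v_jv_j^\top\Big\|\le\sqrt{D/n}\le\sqrt r.$$
Lemma 7 now gives
$$\Big\|\sum_j(s_j-\mu_j)v_jv_j^\top\Big\|\le(80\ell^2+18\ell+1)\sqrt r\le\nu.$$
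As $\eta\ge1/n$, this fails with probability at most $n^2e^{2\ell-L}+2ne^{-L}\le e^{5\ell-L}$. The union bound gives total failure probability at most $e^{5\ell^2+5\ell-10\ell^2}\le e^{-\ell}$. ∎

**Proof of Theorem 1.** Call a round *clean* if it is executed, its active set is $\nu$-accurate, and it makes no probe error. By Lemma 8 and (4), all executed rounds are clean except with probability
$$e^{-\ell}+nTe^{-L}\le2e^{-\ell}.$$
Let $A_t$ be the active set before round $t$. Let $\mathcal F_t$ be generated by the hints and the seeds of the earlier rounds. Whether round $t$ is executed, is accurate, or is a probe is determined by $\mathcal F_t$.

*The active set shrinks at a linear rate.* Let $Y_t=|A_t|$ if rounds $1,\dots,t-1$ are all clean, and let $Y_t=0$ otherwise. An acceptance at least halves the active set. A clean probe keeps only indices with $p_j\le2\tau$. In an accurate probe round of size $m$, Lemma 4(ii) and (5) bound the expected number of such indices by
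$$m-\frac1{4r}+\frac mK=m\Big(1-\frac1K\Big).$$
Thus $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1-1/K)Y_t$, and so
$$\mathbb P(Y_{T+1}\ge1)\le ne^{-\ell}\le e^{-10}\xi.$$

Suppose all executed rounds are clean and $Y_{T+1}=0$. Then the algorithm either stopped early or emptied $A$. The final active set has weight at most
$$\min\{n,8D\Lambda^2\}\le3\Lambda\sqrt{nD}.\tag{8}$$

*Probes delete little inlier weight.* In an accurate probe round put $G_t=\mu(\{j\in A_t:p_j\ge\tau/4\})$. In all other cases put $G_t=0$. A clean probe deletes weight at most $G_t$.

Let $h=\Lambda\sqrt{n/D}$. Lemma 4(ii) gives $4\sum_j\mu_jp_j\le2\rho/r\le h$. Since $\tau\ge1/K$, and by (5),
$$0\le G_t\le Kh,\qquad\mathbb E[G_t\mid\mathcal F_t]\le h .$$
Using $e^x\le1+2x$ on $[0,1]$, we obtain
$$\mathbb E\exp\Big(\sum_tG_t/(Kh)\Big)\le(1+2/K)^T\le e^{2\ell}.$$
Except with probability $e^{-\ell}$, therefore,
$$\sum_tG_t\le3\ell Kh=192\,\ell\Lambda\sqrt{nD}.$$
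Adding (8), the weight outside $J$ is at most $200\,\ell\Lambda\sqrt{nD}\le\Delta$. This proves (a). The total failure probability is at most $3e^{-\ell}+e^{-10}\xi\le\xi$.

*The estimate is accurate.* The set $J$ is the disjoint union of at most $2\ell$ accepted sets $B$. For each of them, Lemma 4(i) gives
$$2\nu C=\frac\varepsilon{16\ell}\,\rho C\preceq\frac\varepsilon{2\ell}(\Sigma+\lambda I).$$
Summing the two-sided bound of Lemma 4(i) over the acceptances proves (b). Likewise,
$$\sum_{j\in B}x_jx_j^\top\preceq C\preceq\frac8\rho(\Sigma+\lambda I)\preceq\frac{3\sqrt n}\Lambda(\Sigma+\lambda I).$$
Summing and using $6\ell\le\Lambda$ proves (c).

*Cost.* There are $O(D\ell)$ rounds. Each pass in Lemma 3 costs $O(nD^2)$, and the rest of a round costs $O(nD^2+nDk)$. ∎

## 6. Point Clouds and Correspondences

In the next two settings no hints are supplied. They are constructed from the data.

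### 6.1 Outliers from an arbitrary background

**Theorem 9.** *Let the dataset consist of $N\ge1$ arbitrary fixed inliers and $M\ge1$ independent draws from any distribution $Q$ on $\mathbb R^D$. Suppose $M'$ further independent draws from $Q$ are given, where $n=N+M+M'$ and*
$$|M-M'|\le(M+M')\sqrt{D/n}.$$
*Pool all the points, with hint $+1$ on the dataset and $-1$ on the further draws. Run the algorithm with $\xi/n$ in place of $\xi$, and define $\Delta$ accordingly.*

*Then, with probability at least $1-\xi$, the conclusions of Theorem 1 and Corollary 2 hold with $\gamma=1$. For $M'=M$, the condition $N\ge2\Delta$ follows from*
$$N+M\le\frac{c\,\varepsilon^2N^2}{D\log^8(n/\xi)},\tag{9}$$
*where $c>0$ is universal.*

*Proof.* Consider an auxiliary experiment. Draw $M+M'$ points from $Q$, and give them independent signs that equal $+1$ with probability $M/(M+M')$. Give the inliers the sign $+1$. Conditionally on the points, (1) holds with $\mu$ the indicator of the inliers. So the algorithm fails with probability at most $\xi/n$.

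The number of positive signs among the draws from $Q$ is binomial with mode $M$. It equals $M$ with probability at least $1/(M+M'+1)\ge1/n$. Conditioning on this event gives the actual experiment, up to the order of the points, which the algorithm does not use. The failure probability is therefore at most $\xi$. Condition (9) follows by squaring $N\ge2\Delta$. ∎

If $M$ is unknown and $Q$ can be sampled, trying every $M'$ up to the size of the dataset gives a list containing a correct answer with probability at least $1-\xi$. In the setting of Corollary 2(iii), this answer can be identified if $Q$ gives zero mass to every proper subspace. Any other $d$-dimensional subspace then contains fewer than $N/2$ inliers and, almost surely, at most $d\le N/2$ outliers. So $\mathcal S$ is the $d$-dimensional candidate containing the most data points.

**The uniform model.** Take uniform outliers on the unit sphere and normalized noisy Gaussian inliers, as in [6]. Specifically, let $d=D-1\ge3$ and $0<\sigma\le1$. Each inlier is $x=z/\|z\|$, where $z\sim\mathcal N(0,P_{\mathcal S}/d+\sigma^2I/D)$ and $P_{\mathcal S}$ projects onto $\mathcal S$.

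For the unit normal $b$, independence gives
$$\mathbb E\langle b,x\rangle^2\le\frac{\sigma^2}{D}\,\mathbb E\|P_{\mathcal S}z\|^{-2}\le\frac{3\sigma^2}{D}.$$
Hence $\omega^2\le300\sigma^2N/D$ with probability at least $0.99$.

For a unit vector $v\in\mathcal S$, the events $|\langle v,z\rangle|\ge0.1/\sqrt d$ and $\|z\|^2\le20$ hold together with probability at least $0.82$. On both, $\langle v,x\rangle^2\ge1/(2000D)$. Slabs have VC dimension $O(D)$. So if $N/D$ exceeds a universal constant, then with probability at least $0.99$ every such $v$ has at least $3N/4$ inliers satisfying this bound. This gives $\zeta^2\ge N/(8000D)$.

Take $M'=M$, $\varepsilon=1$ and $\lambda=\sigma^2$. Under (9), with $c$ small enough, Corollary 2(ii) gives $\sin\theta=O(\sigma)$ with probability at least $0.98-\xi$.

A standard second-moment argument gives a converse in the same model.

**Proposition 10.** *In the uniform model, let the normal $b$ be uniformly random and the points be listed in random order. If*
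$$N+M\ge\frac{32N^2}{\sigma D},$$
*then every estimator has $\mathbb P(\theta\le\pi/3)\le\sqrt2\,e^{-D/32}$. This holds even if it knows $N$, $M$, $\sigma$ and the outlier distribution.*

*Proof.* The data can be generated by normalizing outliers from $\mathcal N(0,I)$ and inliers from $\mathcal N(0,I-(1-v)bb^\top)$, where
$$v=\frac{\sigma^2d}{D+\sigma^2d}\in[\sigma^2/4,1].$$
Give the estimator the unnormalized points. Let $\mathbb P_0$ be the law under which all of them are standard Gaussian.

Under $\mathbb P_0$, the likelihood ratio of one inlier has second moment $(v(2-v))^{-1/2}\le2/\sigma$. Let $\mathcal I,\mathcal I'$ be independent uniform $N$-subsets of $[N+M]$. For fixed $b$, the likelihood ratio of the dataset has second moment at most
$$\mathbb E\,(2/\sigma)^{|\mathcal I\cap\mathcal I'|}\le\Big(1+\frac{2N}{\sigma(N+M)}\Big)^N\le e^{D/16}.$$
The first inequality is Hoeffding's comparison of sampling without and with replacement [26, Theorem 4].

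Under $\mathbb P_0$ the estimated normal $\hat b$ is independent of $b$. The spherical cap bound gives $\mathbb P_0(|\langle\hat b,b\rangle|\ge1/2)\le2e^{-D/8}$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Comparison with the state of the art.** Taking $\sigma$ to be a small constant shows that the order $N^2/D$ in (9) is optimal up to logarithmic factors. The quadratic guarantees of [5, 6] assume uniform inliers and outliers. Theorem 9 allows arbitrary inliers, noise and background, in exchange for the second sample. Relative to those guarantees, it also replaces $dD$ by $D$, up to logarithms in $n$, and $\sqrt\sigma$ by $\sigma$.

### 6.2 Mismatched pairs

Let $\Pi$ be any distribution of correct matches $(a,a')$, with marginals $\Pi_1$ and $\Pi_2$. Suppose the observed pairs are independent draws from
$$\alpha\Pi+(1-\alpha)\,\Pi_1\otimes\Pi_2,$$
where $\alpha$ is known and $\Pi$ is not. Let $\phi(a,a')\in\mathbb R^D$ be any given feature map.

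**Theorem 11.** *Suppose $\alpha n\ge8\Delta$, that is, $n$ is at least a universal constant times $D\ell^8/(\varepsilon\alpha)^2$. From $2n$ observed pairs one can form $n$ points with hints, whose inliers are independent copies of $\phi(a,a')$ under $\Pi$. With probability at least $1-2\xi$, there are $N\ge\alpha n/4\ge2\Delta$ inliers, and the conclusions of Theorem 1 and Corollary 2 hold with $\gamma=1$.*

*Proof.* Group the observations in twos, $(a_1,a_1')$ and $(a_2,a_2')$. With probability $1/(2-\alpha)$, output $\phi(a_1,a_1')$ with hint $+1$. Otherwise output $\phi(a_1,a_2')$ with hint $-1$.

With probability $\alpha/(2-\alpha)$, the output is a correct match with hint $+1$. For each sign, with probability $(1-\alpha)/(2-\alpha)$, it comes from $\Pi_1\otimes\Pi_2$ and carries that sign. Given the points and the set of inliers, the hints of the outliers are therefore independent fair signs. So Theorem 1 applies.

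Finally, $N$ is binomial with mean at least $\alpha n/2$. Chernoff's bound gives $\mathbb P(N<\alpha n/4)\le e^{-\alpha n/16}\le\xi$. ∎

### 6.3 Examples

Because the theorems assume no geometry, they still apply after a feature map. Residuals are then measured in the feature space.

- **Planes in 3D point clouds.** Homogeneous coordinates give $D=4$ and $d=3$. Theorem 9 covers independent clutter from any distribution that can be sampled.
- **Two-view geometry.** The map $\phi(a,a')=a\otimes a'$ turns the epipolar constraint into a hyperplane in $\mathbb R^9$. Theorem 11 covers any scene distribution.
- **Regression with mismatched responses.** Appending the response to the covariates gives a hyperplane. Theorem 11 covers any design distribution.
- **Algebraic hypersurfaces.** The monomials of a given degree turn a hypersurface, including a union of hyperplanes, into a hyperplane.

For fixed $D$ and inverse-polynomial $\lambda/\chi$, the running time is nearly linear in $n$, and $N=n^{1/2+o(1)}$ inliers suffice. At that inlier count, RANSAC with samples of $d$ points needs $n^{d/2-o(1)}$ trials in expectation to draw one clean sample.

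**Limitations.** The constants and logarithms are not optimized, and we make no claim about practical performance. The points and weights must be fixed before the hints are drawn. In Theorem 9, the inliers may not depend on the realized outliers or on the second sample. The guarantees concern the filter of Section 5 and not the $\ell_1$ objective of DPCP, which needs neither hints nor an estimate of $M$.
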